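# Almost Perfect Graduated Non-Convexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Graduated Non-Convexity (GNC) reconstructs a signal by tracking a local minimum while a convex energy is deformed into a non-convex one. This work asks whether the deformation can be chosen so that the track always ends in the global minimum. We consider one-dimensional signals of a fixed length $N\ge4$, with a quadratic data term and a smoothness function of the first differences. For the weak string, any signal distribution with a density, and any $\epsilon>0$, we prove that one schedule of smoothness functions leads continuously to the global minimum with probability at least $1-\epsilon$. The schedule is uniformly within $\epsilon$ of Gaussian smoothness focusing. It depends on $N$ and the distribution, but not on the signal. Its functions oscillate and need not be even, and no efficiency is claimed. We also prove that every smooth schedule which loses convexity in a non-degenerate way has an open set of signals on which the minimum cannot be tracked continuously at all. Smoothness focusing of the weak string is such a schedule for all parameter values.

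## 1 Introduction

Regularization which preserves discontinuities leads to non-convex energies. The GNC algorithm of Blake and Zisserman [1] replaces the smoothness function by one with a convex energy, and follows the minimum while the original function is gradually restored. Nielsen [2] obtains the intermediate functions by Gaussian convolution, in analogy with the edge focusing of Bergholm [3]. He compares the two algorithms on ramps and observes that neither is the "perfect GNC algorithm", which would always select the solution of lowest energy. This leaves a question. Is the failure due to the particular smoothness functions, or is it inherent in tracking a minimum through one family of functions, shared by all positions and all signals?

Later theory has mostly taken the deformation as given. Mobahi and Fisher [4] bound the final energy of Gaussian continuation in terms of a complexity of the objective. Hazan, Levy and Shalev-Shwartz [5] prove global convergence for objectives whose minima at successive scales are assumed to be close. Jo [6] continues minima at small scales and gives an example where the global minimum jumps. Kobler and Pock [7] learn scale-dependent smoothness functions from data. To my knowledge, it has not been determined what the best family can achieve.

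This work treats signals of a fixed length $N\ge4$ with first-order smoothness. A suitable family, designed for a signal distribution with a density, fails with arbitrarily small probability. On the other hand, no smooth family with a non-degenerate loss of convexity succeeds on all signals. The main text states and explains the results, and the appendices contain the proofs.

## 2 Surface reconstruction and tracking

Given a measured signal $c\in\mathbb R^N$, the reconstruction $s$ minimizes

$$\sum_{i=1}^N(s_i-c_i)^2+\sum_{i=1}^{n}f(s_{i+1}-s_i),\qquad n=N-1 .$$

The weak string has $f(t)=\lambda\min(t^2,T^2)$ with $\lambda,T>0$. We call $f$ *admissible* if it is Lipschitz, bounded below, and smooth except for finitely many corners where $f'$ jumps downwards. This covers the weak string and the Lorentzian and Geman–McClure functions.

At any local minimum, $s$ and $c$ have the same mean, so we work with the differences $t_i=s_{i+1}-s_i$ and $d_i=c_{i+1}-c_i$. Let $A$ be the $n\times n$ matrix with $2$ on the diagonal and $-1$ beside it. Its inverse $K$ has entries

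$$K_{ij}=\frac{\min(i,j)\,(N-\max(i,j))}{N}>0 .$$

The data term is $(t-d)^TK(t-d)$. We represent the signal by $q=Kd$, and up to a constant the energy is

$$E_f(t;q)=t^TKt-2q^Tt+\sum_i f(t_i). \tag{1}$$

A point $t$ is critical when

$$\tfrac12 f'(t_i)=q_i-(Kt)_i\qquad(1\le i\le n). \tag{2}$$

The right-hand side is called the *force* on difference $i$.

A *schedule* for $f$ is a family $f_\tau$, $0\le\tau\le1$, with the following properties:

- $f_\tau(t)$ is smooth in $(\tau,t)$ for $\tau<1$.
- $E_{f_0}$ has a positive definite Hessian everywhere.
- $f_\tau\to f_1=f$ uniformly as $\tau\to1$.

A *track* for $q$ is a continuous curve $t(\tau)$, $0\le \tau\le1$, of local minima of $E_{f_\tau}(\cdot\,;q)$. It is *regular* if the Hessian is positive definite along it. By the implicit function theorem, a regular track is the only track.

*Smoothness focusing* is the schedule $g_\tau=f*G_{(1-\tau)\sigma_0}$, where $G_\sigma$ is the Gaussian of standard deviation $\sigma$ and $\sigma_0$ is large enough to meet the second condition. Such a $\sigma_0$ exists because $|(f*G_\sigma)''|\le \mathrm{Lip}(f)/\sigma$.

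## 3 An almost perfect GNC

**Theorem 1** *Let $N\ge4$, let $f$ be admissible, let the signal have a probability density on $\mathbb R^N$, and let $\epsilon>0$. There is a schedule for $f$ with*

$$f_0=g_0,\qquad |f_\tau(t)-g_\tau(t)|<\epsilon\quad\text{for all }\tau,t,$$

*such that, with probability at least $1-\epsilon$, the signal has a regular track which ends in the unique global minimum of $E_f$.*

The successful signals in the proof contain a compact set of probability at least $1-\epsilon$. On that set the tracks are uniformly non-degenerate. Hence a sufficiently fine finite sequence of values of $\tau$, with gradient flow at each value, gives the same result.

The construction adds low but steep walls to the smoothness function. The walls confine the differences to narrow wells, and moving the wells carries the differences along. Since all positions and all signals share the same function, two differences must sometimes pass each other. By Equation 2, they can meet only when their forces are equal. The task is to arrange all the necessary meetings.

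This is not always possible, so the theorem does not say that arbitrary local minima can be prescribed.

**Proposition 1** *Suppose $q_i<q_i'$ for all $i$. Under no schedule do tracks $t,t'$ for $q,q'$ ever satisfy $t_i>t_i'$ for all $i$.*

**Proof** At $\tau=0$ both points are global minima, so $(q-q')^T(t-t')\ge0$ and the inequalities fail. If they hold later, there is a time $\tau<1$ at which $t\ge t'$ and $t_i=t_i'$ for some $i$. Equation 2 then gives $q_i-q_i'=\sum_jK_{ij}(t_j-t_j')\ge0$, a contradiction. **End of proof**

For example, take the weak string with $\lambda$ large and two ramps of gradients $2T$ and $3T$. The completely broken solution is a local minimum for the first ramp, and the unbroken solution is a local minimum for the second. No schedule has tracks ending in both. Theorem 1 holds because *global* minima satisfy exchange inequalities (Lemma 1), which permit the meetings that are needed.

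Cutting the data into cells, discarding thin strips, and steering the compressed cells with one control is a device from ensemble control; see Ruiz-Balet and Zuazua [8]. The difficulty here is that the control is a single function of one variable, and every signal must remain at a local minimum throughout.

## 4 Loss of the tracked minimum

Gaussian smoothing creates no new extrema in one variable [9], but it can do so in several variables [10]. Folds are also a familiar obstacle in parametric optimization [11]. Neither fact decides whether the particular minimum tracked by GNC meets a fold, or whether another family of smoothness functions could avoid this.

Let $\kappa=1/(2+2\cos(\pi/N))$ be the smallest eigenvalue of $K$. For smooth $f$, the energy $E_f$ is convex exactly when $f''\ge-2\kappa$. We say that a schedule *loses convexity non-degenerately* if there are $\tau_0<1$ and $t_*$ such that $f''_{\tau_0}\ge-2\kappa$ everywhere and, at $(\tau_0,t_*)$,

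$$f''_\tau=-2\kappa,\qquad f''''_\tau>0,\qquad \partial_\tau f''_\tau<0 .$$

In words, a quadratic minimum of $f_\tau''$ crosses the critical level at non-zero speed.

**Theorem 2** *Let $N\ge4$. For every schedule which loses convexity non-degenerately, there is a non-empty open set of signals which have no track. Smoothness focusing of the weak string loses convexity non-degenerately for all $\lambda,T>0$.*

On these signals any implementation must jump to another minimum, however slowly the scale is decreased. The theorem does not say where it lands.

The cause is the shape of the first unstable mode, $v_i\propto(-1)^i\sin(\pi i/N)$. Just after convexity is lost, the signals with two nearby minima form a thin lens. Where the lens first reaches a signal, it may be drifting sideways faster than it thickens. To avoid this drift, the vector $(v_i^3)$ would have to be parallel to $v$. That happens only for $N\le3$.

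## 5 Conclusion

For one-dimensional signals of a fixed length $N\ge4$, the GNC principle imposes no positive lower bound on the probability of failure. For every admissible smoothness function and every signal density, almost perfect schedules exist uniformly close to smoothness focusing. Smoothness focusing of the weak string itself cannot track all signals, and neither can any other schedule which loses convexity non-degenerately.

Theorem 1 is an existence result. Its schedule is built from the global minima on a fine grid of signals, and has a very large number of wells. It is no substitute for dynamic programming on the weak string.

Three questions remain open. The first is whether Theorem 1 holds with even functions that are non-decreasing in $|t|$. The second is whether it holds for images. The third is whether a degenerate or non-smooth family can be exactly perfect. In particular, Theorem 2 does not cover the piecewise quadratic family of [1].

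## Appendix A

This appendix proves Theorem 1. Lemma 1 collects properties of global minima. Lemma 2 reduces the theorem to a finite reordering problem, which Lemmas 3–5 solve.

For a vector $t$, write $u_i(t)=t_i-t_{N-i}$ for $1\le i<N/2$. Since $K_{N-i,N-j}=K_{ij}$, we have

$$u(Kt)=Mu(t),\qquad M_{ij}=K_{ij}-K_{i,N-j}=\frac{\min(i,j)(N-2\max(i,j))}{N}>0 .$$

**Lemma 1** *Let $g$ be admissible.*

*(a) On an open set of $q$ of full measure, $E_g$ has a unique global minimum $t^g(q)$. Its coordinates avoid the corners, its Hessian is positive definite, and $t^g$ is a local diffeomorphism.*

*(b) If $t,t'$ are global minima for $q,q'$ and $t_i>t_i'$, then*

$$q_i-q_i'\ge\sum_{j\ne i}K_{ij}(t_j-t_j'). \tag{3}$$

*(c) Let $t$ be a global minimum for $q$, and suppose all $u_i(t)$ and $u_i(q)$ are non-zero. Then $u_l(t)$ and $u_l(q)$ have the same sign for some $l$. Whenever $u_i(t)$ and $u_i(q)$ have opposite signs, some $u_k(t)$ with $k\neq i$ has the sign of $u_i(q)$.*

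**Proof** (a) Global minima exist and are locally bounded in $q$. One-sided derivatives show that no coordinate lies at a corner. The minimal energy is concave in $q$, and every minimum $t$ gives it a supergradient $-2t$. Hence the minimum is unique for almost every $q$. By Sard's theorem applied to $t\mapsto Kt+\frac12g'(t)$, it is also non-degenerate for almost every $q$. Near such a $q$, all global minima lie near $t^g(q)$, and the inverse function theorem gives the claim.

(b) Exchange $t_i$ and $t_i'$. The sum of the two smoothness terms is unchanged, and the sum of the two energies changes by

$$2(t_i-t_i')\Big(q_i-q_i'-\sum_{j\ne i}K_{ij}(t_j-t_j')\Big).$$

This change is non-negative.

(c) Put $u=u(t)$ and $r=u(q)$. The part of $t^TKt-2q^Tt$ which depends on $u$ is $\frac12u^TMu-r^Tu$. Exchanging $t_i$ and $t_{N-i}$ reverses the sign of $u_i$ and preserves the smoothness term. Reversing all signs gives $r^Tu\ge0$, which proves the first claim. Reversing one sign gives $u_i(r_i-\sum_{k\ne i}M_{ik}u_k)\ge0$, which proves the second because $M_{ik}>0$. **End of proof**

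### Cells

Reversing the coordinates of $q$ reverses its minima and tracks. We may therefore replace $q$ by its reversal when necessary, and assume $q_1<q_n$ almost surely. Below, $g$ stands for either of the two admissible functions $g_0$ and $f$.

Choose a compact set $C$ of probability greater than $1-\epsilon/3$ on which Lemma 1(a) applies to both functions, $q_1<q_n$, and all $u_i(q)$ and $u_i(t^g(q))$ are non-zero. Choose $h>0$ so small that:

- $h\,\mathrm{Lip}(f)<\epsilon/8$;
- $|u_i(t^g(q))|>h$ on $C$;
- within coordinatewise distance $h$ of $t^g(C)$, the energy $E_g$ is smooth with positive definite Hessian.

After discarding probability less than $\epsilon/3$, there is $\gamma>0$ such that every $t_i^g(q)$ is at distance at least $3\gamma$ from $h\mathbb Z$. It thus lies in the interior of one of the intervals

$$[kh+2\gamma,\ (k+1)h-2\gamma],\qquad k\in\mathbb Z. \tag{4}$$

Cover the remaining compact set by closed cubes from a fine grid in $q$-space, and shrink each cube slightly about its centre. We obtain finitely many *cells* $B^a$ of total probability greater than $1-\epsilon$. For a fine enough grid, they have these properties:

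- Any two coordinate intervals of cells are equal or disjoint.
- On each cell, $q_1<q_n$, and $u_i(q)$ and $u_i(t^g(q))$ have constant non-zero signs.
- On each cell, Lemma 1(a) applies, and $t_i^g(q)$ stays in the interior of one interval (4).

A *token* is a pair $x=(a,i)$. Let $Q_x$ be the $i$-th coordinate interval of $B^a$. A *pinning* $z$ assigns a real position $z_x=z^a_i$ to every token. The *load* and the *force interval* of $x$ are

$$\ell_x(z)=(Kz^a)_i,\qquad F_x(z)=Q_x-\ell_x(z).$$

An inequality between intervals means that it holds for all pairs of their points.

The *arrangement* of $z$ is the order of its tokens, with ties allowed. A *block* is a maximal set of tied tokens. A *split* replaces one block by two consecutive blocks $X<Y$. It is *allowed* if some pinning with the unsplit arrangement satisfies $F_x<F_y$ for all $x\in X$ and $y\in Y$. Two arrangements are *connected* if they are joined by allowed splits and their inverses.

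Let $z^g$ be the pinning which places $(a,i)$ at the midpoint of the interval (4) containing $t^g_i(B^a)$.

**Lemma 2** *If the arrangements of $z^{g_0}$ and $z^f$ are connected, then Theorem 1 holds.*

**Proof** A *frame* is an assignment of the tokens to finitely many disjoint closed intervals of positive length at most $h$. It has an arrangement, and it gives each cell a box in $t$-space.

A smooth function $\varphi$ *holds* the frame if, for each cell and each $q$ in it, the Hessian of $E_\varphi$ is positive definite on the box and the gradient points strictly outwards on every face. The box then contains exactly one critical point, which is an interior non-degenerate minimum. The functions holding a frame form a convex set. A function holding a frame also holds all nearby frames.

A *wall* is a smooth bump at an end of an interval. It is convex on that interval, and steep enough at the end to make the gradient point outwards. It can be made as thin and as low as we please.

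Every frame is held by a function within $\epsilon/4$ of any given $g_\tau$ with $\tau<1$. To obtain one, replace $g_\tau$ on each interval by a nearly constant function with positive second derivative, and add walls.

We use three operations, each of which preserves regular tracks for all $q$ in the cells.

*Moving.* Two frames with the same arrangement are joined by linear interpolation of their endpoints. Choose a holding function for each frame on this path. Each choice works on an open part of the path, so a finite partition of unity gives a smooth path of holding functions. The minima in the boxes form regular tracks.

*Splitting.* Let the split into $X<Y$ be allowed, as witnessed by $z$. Move to a frame with very short intervals around the positions of $z$. Throughout the boxes, the forces on $X$ are then below those on $Y$. Choose a holding function with positive second derivative on the intervals. By Equation 2, all positions taken by tokens of $X$ lie to the left of all positions taken by tokens of $Y$. By compactness there is a gap between them.

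Raise two walls in this gap. The energy does not change near any tracked minimum, and the resulting function holds a frame with the split arrangement. The operation can also be run backwards.

*Starting and ending.* The occupied intervals (4) form a frame with the arrangement of $z^g$. Add to $g$ walls whose supports avoid all the values $t_i^g(q)$. The result holds this frame, and raising or removing the walls does not move $t^g(q)$. For $g=f$, use $(1-\chi)f+\chi g_\tau$ in place of $f$. Here $\chi$ is a smooth cutoff which equals one near the corners and vanishes near the frame.

Now choose $\delta$ so small that $g_\tau$ varies uniformly by less than $\epsilon/4$ on each of $[0,\delta]$ and $[1-\delta,1]$. During $[0,\delta]$, raise the walls of $g_0$ and perform all the moves, splits and inverse splits, staying within $\epsilon/2$ of $g_0$. This reaches the frame of $f$. During $[\delta,1-\delta]$, keep that frame, and blend holding functions close to $g_\tau$ by a partition of unity. During $[1-\delta,1]$, pass to $(1-\chi)f+\chi g_\tau$ with walls, and remove the walls.

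Different holding functions of one frame are joined by convex combination, and the junctions are made smooth by reparametrization. Every track starts at $t^{g_0}(q)$ and ends at $t^f(q)$. **End of proof**

The *class* of a token $(a,i)$ is the set $\{i,N-i\}$. Since $(K\mathbf 1)_i=i(N-i)/2$, this number determines the class. The next lemma is a form of colour refinement of graphs.

**Lemma 3** *Every arrangement is connected to a total order which refines it and has the following property. Suppose $x,y$ were tied and $x$ ends above $y$, and let $z$ be any pinning with the total order. Then either $Q_x>Q_y$, or $\ell_x(\psi\circ z)<\ell_y(\psi\circ z)$ for some non-decreasing function $\psi$.*

**Proof** Repeat the following step.

Suppose the loads in some block are not all equal for some pinning with the current arrangement. Multiply that pinning by a large constant, and split off the tokens of smallest load to the right. Otherwise, if the intervals $Q_x$ in some block are not all equal, split off the tokens with the highest interval to the right.

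Both splits are allowed. They give the stated property, because each pinning used is a non-decreasing function of any pinning with the final order.

It remains to show that no ties survive. When the process stops, let $W$ be the space of pinnings which are constant on blocks. Tied tokens have equal loads on an open subset of $W$, so $KW\subseteq W$, where $K$ acts on each cell separately. Thus $KW=W$ and $AW=W$.

The operator $2-A$ sums over the neighbours $(a,i\pm1)$ of a token. Applying it to indicators of blocks shows that tied tokens have equally many neighbours in each block.

Suppose a token of cell $a$ is tied to a token of cell $b$. Walking along neighbours to $(a,1)$, we find a token of $b$ tied to $(a,1)$. That token has only one neighbour, so it is $(b,1)$ or $(b,n)$. By induction, either $(a,j)$ is tied to $(b,j)$ for all $j$, or $(a,j)$ is tied to $(b,N-j)$ for all $j$.

Tied tokens have equal intervals $Q$, so $B^b$ is $B^a$ or its reversal. The reversal is excluded by $q_1<q_n$, and hence $a=b$. Finally, $K\mathbf1\in W$ shows that tied tokens have the same class. The two distinct tokens of one class in one cell have different intervals $Q$, so they are not tied. **End of proof**

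A *distortion* of a pinning applies a non-decreasing function to the positions in each class. Different classes may use different functions. If $x,y$ are the only tied pair in a pinning, we say that they *can be swapped* when the two total orders obtained by breaking the tie are connected.

**Lemma 4** *Let $x=(a,i)$ and $y=(b,j)$ be the only tied pair in $z$.*

*(a) If their classes differ, they can be swapped.*

*(b) If their classes agree, they can be swapped provided one distortion of $z$ has $F_x<F_y$ and another has $F_x>F_y$.*

*(c) If their classes agree, $a\ne b$, and $\sum_kz^a_k\ge\sum_kz^b_k$, then some distortion has $F_x<F_y$.*

*(d) Suppose $b=a$, $j=N-i$ and $i<N/2$. They can be swapped if some $u_k(z^a)$ with $k\ne i$ has the sign which $u_i(q)$ has on $B^a$.*

**Proof** (a) Adding a large positive or negative constant to all positions makes $\ell_x-\ell_y$ arbitrarily large with either sign. Both splits are therefore allowed.

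(b) By (a), we can sort the classes into separate ranges, preserving the order within each class, and undo this afterwards. The tokens $x,y$ remain consecutive.

Adding a constant to one class does not change $\ell_x-\ell_y$, since $K_{N-i,N-k}=K_{ik}$. Hence every distortion by strictly increasing functions can be realized in the sorted arrangement, with the same value of $\ell_x-\ell_y$. Such distortions approximate all the others, and the required inequalities are strict. Both splits are therefore allowed.

(c) Compare the positions of cells $a$ and $b$ within each class. Suppose that in every class, both the maximum and the minimum for $a$ are at most those for $b$. The inequality between the sums then forces equality throughout. This gives $n>1$ tied pairs, contrary to the assumption.

Thus in some class, $a$ has the larger maximum or the larger minimum. Use the zero function on all other classes. In the first case, use on this class the indicator of the positions at or above the maximum for $a$. This gives $\ell_x>0=\ell_y$. In the second case, use minus the indicator of the positions at or below the minimum for $b$. This gives $\ell_x=0>\ell_y$. Multiplying by a large constant yields $F_x<F_y$.

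(d) Here $\ell_x-\ell_y=\sum_{k\ne i}M_{ik}u_k(z^a)$. The zero distortion orders $F_x,F_y$ according to the sign of $u_i(q)$. Multiplying the class of $k$ by a large constant, and sending the other classes to zero, gives the opposite order. Now apply (b). **End of proof**

**Lemma 5** *The arrangements of $z^{g_0}$ and $z^f$ are connected.*

**Proof** Call a pinning *centred* if its positions sum to zero in every cell. We first connect each $z^g$ to a centred pinning, and then connect the two centred pinnings.

*Centring.* Apply Lemma 3 to $z^g$. Choose a pinning $z$ with the resulting total order and with $|z_x-z^g_x|<\gamma$ for all $x$. Let $\mu_a$ be the mean of $z^a$, and consider

$$z^a(\theta)=z^a-\theta\mu_a\mathbf1,\qquad 0\le\theta\le1 .$$

Tokens of one cell never meet. Tokens $x,y$ of different cells $a,b$ meet at time $(z_x-z_y)/(\mu_a-\mu_b)$. For different pairs these are distinct non-constant rational functions of $z$. For generic $z$, meetings therefore occur one at a time, and none occurs at $\theta=1$.

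We show that each meeting pair can be swapped. By Lemma 4(a), we may assume that $x=(a,i)$ and $y=(b,j)$ have the same class. Name the cells so that $\mu_a>\mu_b$, and put

$$\Delta=\theta(\mu_a-\mu_b)=z_x-z_y>0 .$$

Since $\theta<1$, the sum of $z^a(\theta)$ exceeds that of $z^b(\theta)$. Lemma 4(c) gives a distortion of $z(\theta)$ with $F_x<F_y$. By Lemma 4(b), it remains to find one with $F_x>F_y$. There are two cases.

Suppose first that $z^g_x=z^g_y$, and use Lemma 3. If $Q_x>Q_y$, the zero distortion works. Otherwise, apply $t\mapsto\psi(t+\theta\mu_b)$ to $z(\theta)$. Cell $b$ receives the positions $\psi(z^b_k)$, and cell $a$ receives $\psi(z^a_k-\Delta)\le\psi(z^a_k)$. Since $K$ has positive entries, $\ell_x<\ell_y$ still holds. A large multiple of this distortion has $F_x>F_y$.

Suppose next that $z^g_x>z^g_y$. Then $z^g_x-z^g_y\ge h$, so $\Delta>h-2\gamma$. For this computation we may reverse the coordinates of cell $b$ and assume $j=i$. Take any $q\in B^a$ and $q'\in B^b$, with global minima $t,t'$ of $E_g$. These differ from $z^a,z^b$ by less than $h/2-\gamma$ in each coordinate. Hence

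$$t_k-t_k'>z^a_k-z^b_k-\Delta\qquad\text{for all }k .$$

The right-hand side is zero for $k=i$, so Equation 3 applies and gives

$$q_i-q_i'>\sum_{k\ne i}K_{ik}(z^a_k-z^b_k-\Delta)=\ell_x(z(\theta))-\ell_y(z(\theta)).$$

Thus $F_x>F_y$ at $z(\theta)$ itself.

We have reached a centred pinning without ties. Its signs $u_i(z^a)$ are those of $u_i(t^g(q))$ on $B^a$, since $u_i(z^a)$ is unchanged by centring.

*Moving among centred pinnings.* Since $n\ge3$, the differences $z_x-z_y$ for distinct pairs are non-zero and pairwise non-proportional on the space of centred pinnings. A generic segment in this space therefore has one meeting at a time. By Lemma 4(a)–(c), every meeting permits a swap, except possibly one between $(a,i)$ and $(a,N-i)$.

Prescribing the signs of all $u_i(z^a)$ defines a non-empty convex open set of centred pinnings. All total orders within one such set are thus connected. A segment between two sets which differ in one sign has just one exceptional meeting, and Lemma 4(d) gives a condition for passing it.

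We now change the signs of $u(z^a)$ to those of $u(q)$ on $B^a$, one cell at a time. By Lemma 1(c), some index $l$ already has the correct sign. Suppose this sign is positive; the negative case is symmetric.

First correct the indices whose signs should be negative. If there are any, Lemma 1(c) supplies a negative $u_k(z^a)$. It remains negative during these corrections, so Lemma 4(d) permits each of them. Then correct the indices whose signs should be positive, using $k=l$ in Lemma 4(d).

Both $z^{g_0}$ and $z^f$ are now connected to total orders in the same convex set, and hence to each other. **End of proof**

Lemmas 2 and 5 prove Theorem 1.

## Appendix B

This appendix proves Theorem 2. Lemma 6 treats a general schedule, using a Lyapunov–Schmidt reduction to one variable. Lemma 7 verifies its hypothesis for smoothness focusing.

**Lemma 6** *If $N\ge4$ and a schedule loses convexity non-degenerately, then a non-empty open set of signals has no track.*

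**Proof** Shift time so that $\tau_0=0$, and put

$$p_\tau(\xi)=\tfrac12\big(f_\tau'(t_*+\xi)-f'_{\tau_0}(t_*)\big)+\kappa\xi .$$

Give $\tau$ weight two and the spatial variables weight one. Write $O_k$ for a smooth function whose Taylor terms all have weight at least $k$. The hypothesis gives

$$p_\tau(\xi)=\alpha_0\tau-\alpha_1\tau\xi+\tfrac13\alpha_3\xi^3+O_4,\qquad \alpha_1,\alpha_3>0 .$$

Let $v$ be a unit eigenvector of $K$ for the simple eigenvalue $\kappa$. Let $q_*$ be the signal for which $t_*\mathbf1$ is critical at time zero. Use the coordinates

$$t=t_*\mathbf1+xv+w,\qquad q=q_*+(K-\kappa)y+\beta v,\qquad w,y\perp v .$$

With $p_\tau$ applied coordinatewise, Equation 2 becomes

$$(K-\kappa)(w-y)+p_\tau(xv+w)=\beta v .$$

Near the origin, its projection on $v^\perp$ has a unique solution $w=y+O_2$, which minimizes the energy locally in $w$. The remaining equation is $\Phi(x,y,\tau)=\beta$, where

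$$\Phi=v^Tp_\tau(xv+w)=\alpha_0\tau\,v^T\mathbf1-\alpha_1\tau x+\tfrac13\alpha_3\sum_iv_i(xv_i+y_i)^3+O_4 . \tag{5}$$

The derivative in $x$ of the reduced energy is $2(\Phi-\beta)$. A local minimum therefore requires $\Phi_x\ge0$.

By Equation 5, $t_*\mathbf1$ is an isolated critical point of the convex energy at $(q_*,0)$. It is thus its only critical point. For $q$ near $q_*$, any track is close to $t_*\mathbf1$ at time zero. For $q$ near $q_*$ and small $\tau$, there is no critical point on a fixed small sphere around $t_*\mathbf1$. Hence the track stays in the region of the reduction for a fixed positive time.

In this region $\Phi_{xxx}>0$. The function $\Phi_x$ has a unique minimum in $x$, at

$$X(y,\tau)=-\frac{\sum_i v_i^3y_i}{\sum_i v_i^4}+O_2 .$$

Put $m(y,\tau)=\Phi_x(X,y,\tau)$ and $\Lambda(y,\tau)=\Phi(X,y,\tau)$. At the origin $m=0$ and $m_\tau=-\alpha_1<0$, while convexity gives $m(y,0)\ge0$. Therefore $m$ changes from positive to negative at a smooth time $\theta(y)\ge0$ with $\theta(0)=0$. It follows that $\theta(y)=O(|y|^2)$. At that time $\Phi_x(X,y,\theta)=0$, so

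$$\Lambda_\tau(y,\theta(y))=\alpha_0\,v^T\mathbf1+\alpha_1\frac{\sum_i v_i^3y_i}{\sum_i v_i^4}+O(|y|^2). \tag{6}$$

For $N\ge4$ we have $0<|v_1|<|v_2|$, so $(v_i^3)$ is not parallel to $v$. Hence there are arbitrarily small $y\perp v$ for which (6) has a non-zero value $\omega$. Fix one, write $\theta=\theta(y)$, and suppose $\omega>0$. The case $\omega<0$ is symmetric.

For small $\delta>0$, set $\beta=\Lambda(y,\theta)+\omega\delta/2$. At time $\theta$ the function $\Phi$ is non-decreasing in $x$, and $\beta>\Lambda(y,\theta)$. A track must therefore have $x>X$ at that time.

At time $\theta+\delta$ we have $\Phi_x\ge-C\delta+c(x-X)^2$ for positive constants $c,C$. For all $x\ge X$ in the region, integration gives

$$\Phi\ge\Lambda(y,\theta)+\omega\delta-O(\delta^{3/2})>\beta .$$

A track must therefore have $x<X$ at that time. By continuity it has $x=X$ at some time in $(\theta,\theta+\delta)$. There $\Phi_x=m<0$, so the point is not a local minimum, a contradiction.

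The strict inequalities used persist under small changes of $(y,\beta)$. The signals without a track thus contain an open set. **End of proof**

**Lemma 7** *Smoothness focusing of the weak string loses convexity non-degenerately for all $\lambda,T>0$.*

**Proof** As a measure,

$$f''=2\lambda\big(\mathbf 1_{(-T,T)}-T\delta_T-T\delta_{-T}\big).$$

The function $f''*G_\sigma$ tends to zero at infinity, and its infimum tends to $-\infty$ as $\sigma\to0$. By continuity there is $\sigma\in(0,\sigma_0)$ for which

$$\varphi=(f''+2\kappa)*G_\sigma$$

is non-negative and vanishes at some $t_*$. Since $\int_{-T}^TG_\sigma>2TG_\sigma(T)$, we have $\varphi(0)>0$. As $\varphi$ is even, we may take $t_*>0$.

Suppose $\varphi''(t_*)=0$. Since $\varphi\ge0$ and $\varphi$ is even, it then vanishes to order at least four at both $t_*$ and $-t_*$. Let $\nu$ be the measure $e^{-y^2/2\sigma^2}(f''+2\kappa)(dy)$, and put $k=t_*/\sigma^2$. The function $e^{t^2/2\sigma^2}\varphi(t)$ is a positive multiple of $\int e^{ty/\sigma^2}d\nu(y)$. Differentiating it at $\pm t_*$ gives

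$$\int y^je^{\pm ky}\,d\nu(y)=0,\qquad j=0,1,2,3 .$$

The function

$$(y^2-T^2)\cosh(ky)\,\big(y\tanh(ky)-T\tanh(kT)\big)$$

is a linear combination of these integrands. It vanishes at $\pm T$ and is positive elsewhere. Apart from its two atoms at $\pm T$, the measure $\nu$ has a strictly positive density. The integral of this function is therefore positive, a contradiction.

Hence $(f*G_\sigma)''''(t_*)=\varphi''(t_*)>0$. The heat equation gives $\partial_\sigma(f*G_\sigma)''(t_*)=\sigma\varphi''(t_*)>0$. Since $\sigma$ decreases at non-zero speed as $\tau$ increases, $\partial_\tau g_\tau''(t_*)<0$. **End of proof**

Lemmas 6 and 7 prove Theorem 2.
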